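# Robust Surplus Extraction from Two Conditionally I.I.D. or Randomly Invited Buyers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sale of a good with a bounded common value to risk-neutral buyers who share a common prior, when payments may be large and of either sign. If signals are i.i.d. conditional on a state, a single mechanism for two buyers collects all but $\epsilon$ of the surplus in every equilibrium, whatever the distributions of the value and the signals. If information is unrestricted, inviting two of $I$ buyers at random and anonymously loses $O(1/\sqrt I)$, which is the best possible order even with all buyers present. We find the exact leading constant for every fixed number of invitations, and show that it tends to the constant for the whole market. With conditionally i.i.d. signals and additive, independent private values of known distribution, the optimal guarantee equals the optimal revenue from buyers who know nothing about the common value.

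## 1 Introduction

This paper asks how much competition a seller needs in order to collect the value of a common-value good, when she does not know what the buyers know. Du (2018) constructs mechanisms whose revenue, in the worst information structure and the worst equilibrium, tends to the full surplus as the number $I$ of buyers grows. Brooks and Du (2021), following Bergemann, Brooks and Morris (2016), find the optimal guarantee for each $I$. It falls short of the full surplus by an amount of order $1/\sqrt I$. The mechanisms of Crémer and McLean (1988) need only two buyers, but they are computed from the distribution of signals and rely on a favorable equilibrium. It would seem that the seller needs either many bidders or a detailed model.

We show that she needs neither in the mineral rights model of Wilson (1977), where signals are i.i.d. conditional on the state. Let the value lie in $[0,1]$, fix $\delta\in(0,1/4]$, and put $L=1/(16\delta^2)$. Buyer 1 chooses whether to buy, $z\in\{0,1\}$. At the same time buyer 2 chooses an appraisal $h\in\{-1,0,1\}$. Allocations and payments are

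$$
q_1=z,\qquad q_2=0,\qquad P_1=z\left(\tfrac12+Lh\right),\qquad P_2=-\tfrac12\,h\,(z-1+\delta). \tag{1}
$$

Thus buyer 2 bets on whether the probability of a purchase exceeds $1-\delta$, and his bet sets the price. We call (1) the *appraisal mechanism*. We prove that its revenue is within $2\delta$ of the expected value in every equilibrium of every mineral rights model. No rank, monotonicity or genericity condition is needed, and the signals may be arbitrarily close to independent. Large payments are unavoidable: with two buyers and payments bounded by $L$, the smallest guaranteed loss is of order $1/L$.

The same idea applies when information is unrestricted. Suppose the seller invites two of the $I$ buyers at random and does not tell either who his rival is. An explicit all-pay auction between the two then loses at most $6/\sqrt I$, in all information structures and equilibria. So the large market in Du's theorem can consist of buyers who *might* have been invited. We also determine the smallest loss, to first order, for every fixed number of invitations. With two invitations it is $2\sigma/\sqrt{3I}$, where $\sigma$ is the standard deviation of the value. For a nearly uniform prior this is about 18% more than the loss of the optimal mechanism for all $I$ buyers. A bounded number of invitations brings the ratio as close to one as desired.

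The arXiv version of Du (2018) ends by suggesting the study of buyers with both common and private values. We solve this problem for every $I\ge2$ when the two components are additive, private types are independent with known distributions, and signals about the common component are conditionally i.i.d. There may be many goods and multidimensional types. The seller can guarantee, up to any $\epsilon$, what she would earn from buyers who had no signals at all.

The closest earlier work is McAfee, McMillan and Reny (1989). They extract almost all the surplus in a *given* mineral rights model, by offering the good to one buyer at a price that depends on another's report. The division of roles in (1) is theirs. Their price is computed from the signal distribution, whereas (1) serves all distributions and all equilibria at once. Other work relaxes the seller's knowledge to a neighborhood of a prior (Chen and Xiong, 2013) or to a finite family of priors together with samples (Fu et al., 2021). Caillaud and Robert (2005) and Brooks (2013) elicit distributional information from private-value buyers. Rewarding an agent for predicting a peer is the idea of Prelec (2004) and Miller, Resnick and Zeckhauser (2005).

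Our proofs rest on one observation: if a buyer's behavior depends on the state, a statistically identical buyer can predict it by asking what he would have done himself. This is the positive semidefiniteness of conditionally i.i.d. distributions, which Stein, Ozdaglar and Parrilo (2014) use to study symmetric games, including games between players drawn from a large pool. We combine it with the virtual revenue of Du (2018) and the construction of payments in Brooks and Du (2021, 2024).

## 2 Model

**Information.** There is one good and there are $I\ge2$ buyers. Their common value $v$ lies in a finite set $V\subset[0,1]$. Its prior $p$ has full support, mean $\bar v$ and standard deviation $\sigma>0$. We call $\bar v$ the full surplus. An *information structure* is a joint distribution of $v$ and finitely valued signals $s_1,\dots,s_I$, with marginal $p$. It is common knowledge among the buyers and unknown to the seller. Buyer $i$ observes $s_i$.

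**Definition 1.** An information structure is a *mineral rights structure* if there is a finitely valued state $\omega$, which determines $v$, such that the signals are i.i.d. conditional on $\omega$.

The state may be richer than $v$, so public signals and common errors are allowed.

**Mechanism.** A mechanism has finite message sets, allocations $q_i(m)\ge0$ with $\sum_iq_i(m)\le1$, and payments $P_i(m)\in\mathbb R$. Buyer $i$'s utility is $vq_i(m)-P_i(m)$. Each buyer has an opt-out message $0$, at which his allocation and payment are zero.

For $2\le n\le I$, an *$n$-invitation mechanism* is specified by a symmetric mechanism for $n$ buyers. The seller draws $n$ of the $I$ buyers uniformly, independently of the value and the signals. They play the $n$-buyer mechanism without learning who else was drawn. The other buyers receive and pay nothing. Equivalently, all $I$ buyers send messages and the seller opens $n$ of them, so this is a special case of a mechanism.

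**Equilibrium.** An equilibrium is a Bayes Nash equilibrium, possibly mixed and possibly asymmetric. One always exists, because the games are finite.

**Designer's problem.** A mechanism *guarantees* $R$ on a class of information structures if its expected revenue is at least $R$ in every equilibrium of every structure in the class. Since buyers can opt out, $R\le\bar v$. On the class of all information structures, let $\Pi_I$ be the supremum of the guarantees of all mechanisms, and $\Pi_{n,I}$ the supremum over $n$-invitation mechanisms. Then $\Pi_{n,I}\le\Pi_I$.

## 3 Main Results

Our first result concerns two given buyers.

**Theorem 1.** *Let $I=2$ and $\delta\in(0,1/4]$. For every prior, the appraisal mechanism (1) guarantees $\bar v-2\delta$ on the class of mineral rights structures.*

Mechanism (1) is chosen for its simplicity. Adding appraisals to an auction gives the best order of loss for a given size of payments.

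**Proposition 1.** *Let $I=2$ and $L\ge10$, and consider mechanisms with $|P_i|\le L$ on the class of mineral rights structures. One such mechanism, independent of the prior, guarantees $\bar v-20/L$. None guarantees more than $\bar v-\sigma^2/(40L)$.*

We now drop all restrictions on information. In the *indexed all-pay auction*, two invited buyers submit bids $u_i\in\{0,1/k,\dots,1\}$. The higher bid wins, ties at a positive bid are split evenly, and the good is unsold if both bid zero. If his rival bids $u_j$, buyer $i$ pays

$$
P_i=u_i\left(\tfrac12+\ell\left(u_j-\tfrac12\right)\right), \tag{2}
$$

where $\ell>0$ is a constant.

**Theorem 2.** *For every prior, the indexed all-pay auction between two of $I$ buyers guarantees*

$$
\bar v-\frac1{4\ell}-\frac{\ell}{I-1}-\frac3k-\frac kI
$$

*on the class of all information structures. With $\ell=\frac12\sqrt{I-1}$ and $k=\lceil\sqrt{3I}\rceil$, this is at least $\bar v-6/\sqrt I$.*

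The exact first-order loss is a product of two constants. For $k\ge1$, let $\mathbb E_0$ denote expectation when $m_1,m_2,\dots$ are independent and uniform on $\{0,\dots,k\}$. For a function $\phi$ on this set, let

$$
A\phi(m)=(k-m)\big(\phi(m+1)-\phi(m)\big),\qquad A\phi(k)=0 .
$$

Define

$$
\beta_{n,k}=\max\Big\{\mathbb E_0\min_{i\le n}A\phi(m_i):\ \mathbb E_0\phi=0,\ \mathbb E_0\phi^2\le1\Big\},\qquad \beta_n=\limsup_{k\to\infty}\beta_{n,k}.
$$

With $N$ a standard normal variable, define

$$
\kappa_n=\sup\big\{\mathbb E[vZ]:\ \mathbb EZ^j=\mathbb EN^j\text{ for }j=1,\dots,n\big\},
$$

where the supremum is over joint distributions of $(v,Z)$ with $v\sim p$. Let $\kappa_\infty$ be the same supremum with $Z$ required to be standard normal.

**Theorem 3.** *Fix the prior $p$.*

*(i) For each fixed $n\ge2$,*

$$
\lim_{I\to\infty}\sqrt I\,(\bar v-\Pi_{n,I})=\beta_n\kappa_n .
$$

*For $n=2$ the limit is $2\sigma/\sqrt3$, and it is achieved by mechanisms in which the higher bid wins.*

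*(ii) We have*

$$
\lim_{n\to\infty}\beta_n\kappa_n=\kappa_\infty=\lim_{I\to\infty}\sqrt I\,(\bar v-\Pi_I).
$$

Hence for every $\epsilon>0$ there is an $n$, depending on $p$ but not on $I$, such that in all large markets $n$ invitations lose at most $1+\epsilon$ times the smallest possible loss. The last equality in (ii) is implicit in the solution of Brooks and Du (2021); we prove it for completeness.

The two constants reflect two costs of a small auction. The seller can choose among only $n$ winners, which gives $\beta_n$. Her payments can test only $n$ moments of the market's behavior, which gives $\kappa_n$. As the prior approaches the uniform distribution on $[0,1]$, we have $\beta_2\kappa_2\to1/3$ and $\kappa_\infty\to1/(2\sqrt\pi)\approx0.282$.

## 4 Prediction and Duality

We begin with the inequality behind all our results on mineral rights structures.

**Lemma 1.** *Fix a mineral rights structure and buyers $i\ne j$. Let the random vector $x$ be a function of $s_i$ and of randomness independent of the state and the signals. If $\|x\|_\infty\le c$, then*

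$$
\mathbb E\,\big\|\mathbb E[x\mid\omega]\big\|_2^2\ \le\ c\;\mathbb E\,\big\|\mathbb E[x\mid s_j]\big\|_1 .
$$

*Proof.* Let $\xi(s)=\mathbb E[x\mid s_i=s]$. Conditional on $\omega$, the vectors $x$ and $\xi(s_j)$ are independent and have the same mean. So the left side equals $\mathbb E[x\cdot\xi(s_j)]=\mathbb E\big[\mathbb E[x\mid s_j]\cdot\xi(s_j)\big]$. Finally, $\|\xi\|_\infty\le c$. ∎

Next consider an $n$-invitation mechanism with messages $\{0,\dots,k\}$. Put $K=k+1$, and from now on let $\pi$ be the uniform distribution on messages. Let $A_i$ be the operator $A$ acting on the $i$th message, and set

$$
D=\sum_{i=1}^nA_iq_i,\qquad T=\sum_{i=1}^n(P_i-A_iP_i).
$$

Given the messages of all $I$ buyers, a bar over $D$ or $T$ denotes the average over sets of $n$ invited buyers. In equilibrium no buyer gains by raising his message $m_i$ one step with probability $(k-m_i)/k$. Adding $k$ times these nonpositive gains to the revenue gives

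$$
\text{expected revenue}\ \ge\ \mathbb E\big[v\bar D+\bar T\big]. \tag{3}
$$

The integrand is Du's virtual revenue, with deviation rates $k-m_i$.

The seller can choose $T$ freely, subject to one constraint. The following is a discrete version of a construction of Brooks and Du (2021).

**Lemma 2.** *Every symmetric function $T$ of $n$ messages with $\mathbb E_0T=0$ arises from a symmetric payment rule with $P_i(0,\cdot)=0$.*

*Proof.* If $h$ is a function of one message with mean zero, let

$$
t_h(m)=\frac1{k-m+1}\sum_{m'\ge m}h(m'). \tag{4}
$$

Then $t_h(0)=0$ and $t_h-At_h=h$. Write $T=\sum_ih_i$, where $h_i=\mathbb E_0[T\mid m_1,\dots,m_i]-\mathbb E_0[T\mid m_1,\dots,m_{i-1}]$. Each $h_i$ has mean zero in $m_i$. Apply (4) to $h_i$ in that coordinate to obtain $P_i$, and then average over relabelings of the buyers. ∎

### 4.1 Proof of Theorem 1

Fix a mineral rights structure and an equilibrium. Let $x=z-1+\delta$, and let $t=\frac12+Lh$ be the price. Buyer 2 maximizes $\mathbb E[hx\mid s_2]$, so

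$$
e:=\mathbb E[hx]=\mathbb E\,\big|\mathbb E[x\mid s_2]\big|\ \ge\ |\mathbb Ex| .
$$

We have $|x|\le1$ and $|v-\frac12|\le\frac12$, and $v$ is a function of $\omega$. Lemma 1 and the Cauchy–Schwarz inequality therefore give $\mathbb E[x(v-\frac12)]\le\frac12\sqrt e$.

Buyer 1 does not gain by always buying, so $\mathbb E[(1-z)(v-t)]\le0$. Since $1-z=\delta-x$,

$$
\delta\,\mathbb E[v-t]\ \le\ \mathbb E[x(v-t)]\ \le\ \tfrac12\sqrt e-Le\ \le\ \frac1{16L}=\delta^2 .
$$

Thus $\mathbb Et\ge\bar v-\delta$. Since $L\ge1$, the expected revenue is

$$
\mathbb E[zt]-\tfrac e2=(1-\delta)\mathbb Et+\tfrac12\mathbb Ex+Le-\tfrac e2\ \ge\ (1-\delta)(\bar v-\delta)\ \ge\ \bar v-2\delta . \qquad∎
$$

#### 4.1.1 Intuition

Whenever buyer 2 can predict demand, he moves the price against buyer 1. In equilibrium, demand must therefore be nearly unpredictable. By Lemma 1 it is then nearly independent of the state. Buyer 1 declines with probability about $\delta$, and these refusals are a representative sample of values and prices. They can be optimal only if the average price is nearly as high as the average value.

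No rank condition is needed because, in a mineral rights structure, a feature of one's signal that a peer can hardly predict also says little about the state, and so earns little rent. This fails when signals are independent and the value is their average.

### 4.2 Proof of Theorem 2

Identify the bid $u_i$ with the message $m_i=ku_i$. When the higher bid wins,

$$
D(0,0)=2k,\qquad D(m,m)=k-m\ \ (m\ge1),\qquad D(m,m+1)=D(m+1,m)=\frac{k-m}2, \tag{5}
$$

and $D$ vanishes elsewhere.

Fix the messages of all $I$ buyers. Let $f$ be their empirical distribution, with $f_{-1}=f_{k+1}=0$. Let $y_i=u_i-\frac12$, with average $\bar y$. Put

$$
B=\sum_{m=0}^k(k-m)f_m(f_m+f_{m+1}).
$$

This is the mean of $\min(D,k)$ when two buyers are drawn with replacement. The draws coincide with probability $1/I$, so $\bar D\ge B-k/I$. By expanding the squares, and then using $a^2\ge4a/k-4/k^2$,

$$
\begin{aligned}
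B&\ \ge\ \frac12\sum_{m=0}^k(k-m)(f_{m-1}+f_m)^2\\
&\ \ge\ \frac2k\sum_{m=0}^k\big(2(k-m)-1\big)f_m-1-\frac1k\ =\ 1-4\bar y-\frac3k .
\end{aligned}
$$

Since $A_iu_i=1-u_i$, the payments (2) give $T=y_1+y_2+4\ell y_1y_2$. The average of $y_iy_j$ over distinct buyers is $\bar y^2-\tau^2/(I-1)$, where $\tau^2\le\frac14$ is the empirical variance of the bids. Hence

$$
v\bar D+\bar T\ \ge\ v-4\left(v-\tfrac12\right)\bar y+4\ell\bar y^2-\frac\ell{I-1}-\frac3k-\frac kI .
$$

The two terms in $\bar y$ sum to at least $-(v-\frac12)^2/\ell\ge-1/(4\ell)$, and (3) gives the first claim. For the stated $\ell$ and $k$, the loss is at most $1/\sqrt{I-1}+2\sqrt{3/I}+1/I\le6/\sqrt I$. ∎

### 4.3 A Lower Bound

Call a symmetric allocation rule for $n$ buyers *full* if $q_i(0,\cdot)=0$ and the whole good is sold unless every message is $0$. For any function $g$ of one message, $\mathbb E_0Ag=\mathbb E_0g-g(0)$. So a full rule has $\mathbb E_0D=1-K^{-n}$. Define

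$$
d(m)=n\big(\mathbb E_0[D\mid m_1=m]-\mathbb E_0D\big),
$$

and write $d=-b\phi$, where $b\ge0$, $\mathbb E_0\phi=0$ and $\mathbb E_0\phi^2=1$. We call $b$ the *sensitivity* of the rule.

Let $D[f]$ be the mean of $D$ when the messages are i.i.d. from $f$. Let $C\ge0$ be such that, for every distribution $f$,

$$
D[f]\ \ge\ 1-K^{-n}+d\cdot f-C\|f-\pi\|_2^2 . \tag{6}
$$

We may always take $C=n^3K^2$. Indeed, along the segment from $\pi$ to $f$, the derivative of $D[\cdot]$ at $\pi$ is $d\cdot f$. Since $|D|\le nk$, the second derivative is at most $n^3k\|f-\pi\|_1^2\le n^3K^2\|f-\pi\|_2^2$ in absolute value.

**Lemma 3.** *For all $n\ge2$ and $k\ge1$, some full rule has sensitivity at most $\beta_{n,k}+7n/\sqrt K$.*

The proof is a minimax argument and is in the Appendix. The payments come from the dual of the moment problem that defines $\kappa_n$.

**Lemma 4.** *There is a polynomial $G$ of degree at most $n$ such that $\mathbb E[vZ-G(Z)]+\mathbb EG(N)\le\kappa_n$ for every finitely valued $Z$ jointly distributed with $v$.*

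*Proof.* The moment vectors $(\mathbb EZ,\dots,\mathbb EZ^n)$ form a convex set. The moment vector of $N$ is interior to it. Otherwise a supporting hyperplane would give a nonconstant polynomial that is everywhere at least its Gaussian mean, which is impossible. The supremum of $\mathbb E[vZ]$ given the moment vector is finite because $n\ge2$, and concave because joint distributions can be mixed. Take a supergradient at the moments of $N$ as the coefficients of $G$. ∎

**Proposition 2.** *Fix a full rule, with $b$, $\phi$ and $C$ as above, and let $Z=I^{-1/2}\sum_{i=1}^I\phi(m_i)$. There are payments with which the $n$-invitation mechanism guarantees, on all information structures,*

$$
\bar v-\frac b{\sqrt I}\big(\kappa_n+\mathbb E_0G(Z)-\mathbb EG(N)\big)-K^{-n}-\frac{C+n^3k}I . \tag{7}
$$

*Proof.* Let $f$ be the empirical distribution of the $I$ messages, and put

$$
R=\frac b{\sqrt I}\,G(Z)+C\|f-\pi\|_2^2 .
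$$

This is a symmetric function of the $I$ messages, and a sum of terms that each involve at most $n$ of them. Symmetrizing these terms gives $R-\mathbb E_0R=\bar T$ for a symmetric $T$ with $\mathbb E_0T=0$. Take the payments given by Lemma 2.

A sample of $n$ buyers drawn with replacement contains a repetition with probability at most $n^2/(2I)$. Thus $\bar D\ge D[f]-n^3k/I$. Also $d\cdot f=-bZ/\sqrt I$ and $\mathbb E_0\|f-\pi\|_2^2\le1/I$. Using (6) and $0\le v\le1$,

$$
v\bar D+\bar T\ \ge\ v-\frac b{\sqrt I}\big(vZ-G(Z)+\mathbb E_0G(Z)\big)-K^{-n}-\frac{C+n^3k}I .
$$

Take expectations in any equilibrium, and apply (3) and Lemma 4. ∎

### 4.4 An Upper Bound

We use the standard bound from downward incentive constraints (Myerson, 1981). Suppose the participants' signals are i.i.d. with full support on $\{0,\dots,k\}$. Let $w(s)=\mathbb E[v\mid s]$ and $a(m)=\Pr(s_i>m)/\Pr(s_i=m)$. Let $\Delta_iw$ be the increase in $w$ when $s_i$ rises one step, taken to be zero at $s_i=k$. In any equilibrium of any mechanism,

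$$
\text{expected revenue}\ \le\ \mathbb E\Big[\Big(w(s)-\min_i\,a(s_i)\Delta_iw(s)\Big)^+\Big]. \tag{8}
$$

To see this, write the allocation as a function of signals. The lowest type has nonnegative utility. Type $m+1$ can imitate type $m$, so his utility exceeds that of type $m$ by at least $\mathbb E[q_i\Delta_iw\mid s_i=m]$. Summing, buyer $i$'s expected utility is at least $\mathbb E[q_i\,a(s_i)\Delta_iw]$. Subtracting these utilities from the surplus gives (8).

To apply (8), we construct a market in which any $n$ signals are exactly independent.

**Proposition 3.** *For all $n\ge2$ and $k\ge1$, $\ \liminf_{I}\sqrt I\,(\bar v-\Pi_{n,I})\ge\beta_{n,k}\kappa_n$.*

*Proof.* Let $\phi$ attain $\beta_{n,k}$. An increasing linear function shows that $\beta_{n,k}>0$, so $\mathbb E_0\phi^2=1$ by homogeneity. Fix $\epsilon\in(0,1)$ and a pair $(v,Z)$ feasible for $\kappa_n$, with $\mathbb E[vZ]\ge0$. Put $\lambda=(1-\epsilon)\mathbb E[vZ]$.

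If $c_m$ buyers have signal $m$, call $X=(c-I\pi)/\sqrt I$ the *normalized counts*. They lie in the hyperplane $\mathcal H\subset\mathbb R^K$ of vectors that sum to zero. For i.i.d. uniform signals, their moments converge to those of a centered Gaussian vector $\Gamma$ with covariance $\operatorname{diag}(\pi)-\pi\pi^\top$. This vector is nondegenerate on $\mathcal H$.

*Step 1: a limiting distribution.* We can write $\Gamma=(\phi\cdot\Gamma)\phi/K+\Gamma'$, where $\phi\cdot\Gamma$ is standard normal and independent of $\Gamma'$. Let $X=Z\phi/K+\Gamma'$, with $\Gamma'$ independent of $(v,Z)$. Then $X$ has the moments of $\Gamma$ up to order $n$, and $\mathbb E[vX]=\mathbb E[vZ]\phi/K$. By Carathéodory's theorem, some finitely supported distribution $\nu$ of $(v,X)$ has these properties and has marginal $p$.

Choose coordinates on $\mathcal H$ in which $\Gamma$ is standard. Let $\gamma$ be the product of the $(n+1)$-point Gauss–Hermite distributions in these coordinates. It has positive weights and the moments of $\Gamma$ up to order $n$. No nonzero polynomial of degree at most $n$ vanishes on its support. Consider the mixture $(1-\epsilon)\nu+\epsilon\,(p\otimes\gamma)$.

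*Step 2: exact moments for finite $I$.* Move each support point of the mixture by $O(I^{-1/2})$, so that it represents integer counts summing to $I$. For large $I$ these counts are nonnegative. The moments of $X$ up to order $n$ now differ by $o(1)$ from those generated by $I$ i.i.d. uniform signals.

The matrix of monomials of degree at most $n$, including the constant, evaluated on the support of $\gamma$ has full row rank. After the points are moved, it still has a right inverse, bounded uniformly in large $I$. So we can remove the discrepancy exactly by changing the weights of $\gamma$ by $o(1)$. The weights remain positive and sum to one. The marginal of $v$ is still $p$, the vector $X$ is bounded uniformly in $I$, and $\mathbb E[vX]\to\lambda\phi/K$.

*Step 3: the signals.* Draw $(v,X)$ from this distribution, and assign signals with the corresponding counts in uniformly random order. Given $(v,X)$, any $n$ specified buyers receive $(m_1,\dots,m_n)$ with probability

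$$
\prod_{i=1}^n\frac{c_{m_i}-\#\{j<i:m_j=m_i\}}{I-i+1}=K^{-n}\Big(1+\frac K{\sqrt I}\sum_{i=1}^nX_{m_i}+O(1/I)\Big).
$$

The left side is a polynomial of degree $n$ in $X$. By Step 2, any $n$ signals are therefore exactly i.i.d. uniform. By the right side, the expected value given these signals is

$$
w(m)=\bar v+\frac\lambda{\sqrt I}\sum_{i=1}^n\phi(m_i)+o(I^{-1/2}).
$$

*Step 4: revenue.* Take any symmetric $n$-buyer mechanism. With these signals it has a symmetric equilibrium, by Nash's theorem. It is an equilibrium of the invitation mechanism for all $I$ buyers to use that strategy. Apply (8) with $a(m)=k-m$. Since $\bar v>0$, the positive part is irrelevant for large $I$. The revenue is thus at most $\bar v-\lambda\beta_{n,k}/\sqrt I+o(I^{-1/2})$, uniformly over mechanisms. Finally, $\lambda$ can be taken arbitrarily close to $\kappa_n$. ∎

### 4.5 Proof of Theorem 3

We prove (i) here and (ii) in the Appendix. Proposition 3 gives

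$$
\liminf_I\sqrt I\,(\bar v-\Pi_{n,I})\ \ge\ \beta_n\kappa_n . \tag{9}
$$

For the reverse inequality we apply Proposition 2, with $k$ growing and $k/I\to0$. Since $|\phi|\le\sqrt K$, the $j$th cumulant of $Z$ under $\mathbb E_0$ is $O((K/I)^{(j-2)/2})$ for $j\ge3$. Hence $\mathbb E_0G(Z)\to\mathbb EG(N)$.

First let $n=2$, so that $\kappa_2=\sigma$ by the Cauchy–Schwarz inequality. Let the higher bid win. The matrix (5) is symmetric and nonnegative, with row sums $r(0)=5k/2$ and $r(m)=2(k-m)+\frac12$ for $m\ge1$. Therefore

$$
\|D\|_{\rm op}\le3k,\qquad d(m)=\frac{2r(m)}K-2(1-K^{-2}),\qquad\|d\|_\infty\le3 . \tag{10}
$$

We may thus take $C=3k$. For $m\ge1$, $d(m)$ is a constant minus $4m/K$, so $b^2\to4/3$. With $k=\lfloor I^{1/3}\rfloor$, the last two terms of (7) are $O(I^{-2/3})$. This gives

$$
\limsup_I\sqrt I\,(\bar v-\Pi_{2,I})\le2\sigma/\sqrt3 .
$$

By (9), $\beta_2\le2/\sqrt3$. A linear $\phi$ gives $\beta_2\ge\sqrt{12}/3=2/\sqrt3$. This proves (i) for $n=2$, and shows that $\beta_n\le\beta_2$ is finite.

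For $n\ge3$, take $k=\lfloor I^{1/5}\rfloor$, the rule of Lemma 3, and $C=n^3K^2$. Then $\limsup b\le\beta_n$, and the last two terms of (7) are $O(I^{-3/5})$. Together with (9), this proves (i). ∎

## 5 Generalization

We return to a fixed set of buyers, and relax first the symmetry of signals and then the assumption of pure common values.

### 5.1 A Better Informed Appraiser

Theorem 1 remains true if $s_1$ and $s_2$ are independent conditional on $\omega$, and $s_2$ is at least as informative about $\omega$ as $s_1$ in Blackwell's order. Indeed, some garbling $s'$ of $s_2$ then has the same conditional distribution as $s_1$. In the proof of Lemma 1, replace $\xi(s_2)$ by $\mathbb E[\xi(s')\mid s_2]$. The rest is unchanged. Since the appraiser never receives the good, he need not value it.

### 5.2 Common and Private Values

Let there be $I\ge2$ buyers and a finite set of feasible allocations $o=(o_1,\dots,o_I)$, where $o_i$ is buyer $i$'s bundle. Replacing any bundle by the empty bundle preserves feasibility. Buyer $i$ values his bundle at

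$$
u_i(o_i,\theta_i)+v_i(o_i).
$$

Both terms lie in $[0,1]$ and vanish at the empty bundle. The vector $v=(v_i(\cdot))_i$ is random, with a known, finitely supported prior. The buyers' signals about it form an unknown mineral rights structure.

Buyer $i$ also observes his private type $\theta_i$, drawn from a known distribution $F_i$ on a finite set $\Theta_i$. The types are independent of one another and of the state and the signals. Mechanisms choose lotteries over allocations. A buyer who opts out gets the empty bundle and pays nothing.

Let $R^0$ be the largest revenue from a Bayesian incentive compatible and interim individually rational mechanism when there are no signals, so that values are $u_i+\mathbb Ev_i$.

**Theorem 4.** *In this environment, the supremum of the guarantees on mineral rights structures is $R^0$. It is approached by mechanisms that depend on the prior of $v$ only through its mean.*

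For a single good, the seller thus obtains Myerson's optimal revenue for the values $u_i+\bar v$. In the proof, appraisals enforce a quota on each buyer's reports, as linked decisions do in Jackson and Sonnenschein (2007).

*Proof.* Uninformative signals form a mineral rights structure. By the revelation principle, no guarantee exceeds $R^0$.

*The mechanism.* Take a direct mechanism that attains $R^0$, with interim payments $t_i(\theta_i)$. Put $t_i(0)=0$, and let $B$ bound all $|t_i|$. Fix $\delta\in(0,\frac12]$ and $L\ge1$. Let $\pi_i$ be the distribution on $\Theta_i\cup\{0\}$ that puts mass $\delta$ on $0$ and equals $(1-\delta)F_i$ elsewhere.

Each buyer $i$ sends a report $m_i\in\Theta_i\cup\{0\}$. The next buyer in cyclic order also sends an appraisal of $i$, which is a function $h_i:\Theta_i\cup\{0\}\to\{-1,0,1\}$.

The seller replaces each zero report by an independent draw from $F_i$ and applies the allocation rule of the direct mechanism. Buyers who reported zero receive the empty bundle instead. Buyer $i$ pays

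$$
t_i(m_i)+L\big(h_i(m_i)-h_i(0)\big),
$$

and his appraiser receives $h_i(m_i)-h_i\cdot\pi_i$. A buyer opts out by sending a zero report and a zero appraisal.

*Reports are nearly independent of the state.* Fix a mineral rights structure and an equilibrium. Let $x_i$ be the indicator vector of $m_i$ minus $\pi_i$, and let $g_i=\mathbb E[x_i\mid\omega]$. An appraisal affects its author $j$ only through his reward, so

$$
e_i:=\mathbb E[h_i\cdot x_i]=\mathbb E\,\big\|\mathbb E[x_i\mid s_j]\big\|_1 .
$$

Lemma 1 applies, with $\theta_i$ as part of the independent randomness, and gives $\mathbb E\|g_i\|_2^2\le e_i$. Put $e=\sum_ie_i$ and $J=\sum_i(|\Theta_i|+1)$. By the Cauchy–Schwarz inequality,

$$
\eta:=\sum_i\mathbb E\|g_i\|_1\le\sqrt{Je}. \tag{11}
$$

*Surcharges are nearly nonnegative.* Let $W_i(m,\theta_i)$ be the interim utility of type $\theta_i$ from report $m$ in the direct mechanism without signals, with $W_i(0,\theta_i)=0$. Let $Y_i$ be the equilibrium expectation of buyer $i$'s value less $t_i(m_i)$. Let $Y_i^*$ be the same expectation if he deviates to reporting $\theta_i$.

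Conditional on $\omega$, the pairs $(\theta_j,m_j)$ are independent across buyers, and $m_j$ has distribution $\pi_j+g_j$. Replace this distribution by $\pi_j$ for every $j\ne i$. Since values lie in $[0,2]$, this changes each of $Y_i$ and $Y_i^*$ by at most $\sum_{j\ne i}\mathbb E\|g_j\|_1$. The other buyers' inputs to the direct mechanism are now independent draws from the $F_j$.

Next replace $v_i$ by its mean. This changes $Y_i$ by at most $\mathbb E\|g_i\|_1$, because the conditional distribution of $m_i$ differs from the fixed $\pi_i$ by $g_i$. It leaves $Y_i^*$ unchanged. After both replacements the two expectations are $\mathbb EW_i(m_i,\theta_i)$ and $\mathbb EW_i(\theta_i,\theta_i)$. By incentive compatibility and individual rationality, the first is at most the second. Hence $Y_i-Y_i^*\le2\eta$.

Let $H_i=\mathbb E[h_i\cdot F_i-h_i(0)]$. The expected surcharge is $L(e_i+(1-\delta)H_i)$ in equilibrium. It is $LH_i$ after the deviation, because $\theta_i$ is independent of $h_i$. The deviation does not affect buyer $i$'s reward as an appraiser. Since it is unprofitable,

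$$
\delta LH_i\ \ge\ Le_i-2\eta . \tag{12}
$$

*Revenue.* The expected revenue is $\sum_i\big(\mathbb Et_i(m_i)+(L-1)e_i+(1-\delta)LH_i\big)$. Also $\sum_i\mathbb Et_i(m_i)\ge(1-\delta)R^0-B\eta$. By (11), (12) and $(1-\delta)/\delta\ge1$, the revenue is at least

$$
(1-\delta)R^0+\frac{1-\delta}\delta\Big(Le-(2I+B)\sqrt{Je}\Big)\ \ge\ (1-\delta)R^0-\frac{(2I+B)^2J}{4\delta L}.
$$

Take $\delta=L^{-1/2}$ and let $L\to\infty$. ∎

## 6 Conclusion

When buyers are risk neutral, share a common prior and can make large payments, robust surplus extraction does not require a large auction. Two buyers suffice if their signals are conditionally i.i.d. Under arbitrary information, two anonymous buyers drawn from a large market achieve the optimal order of loss, and a bounded number come arbitrarily close to the optimal constant.

We have not determined $\Pi_{n,I}$ for finite $I$. We also leave open the case of two conditionally independent buyers when one is better informed and the seller does not know which. In view of the payments that Proposition 1 requires, risk aversion is a natural next question.

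## Appendix

### A Proofs for Sections 3 and 4

**Proof of Proposition 1.** *The guarantee.* Let $k=\lfloor L/10\rfloor$. Buyer $i$ submits a bid $m_i\in\{0,\dots,k\}$, and the higher bid wins as in Theorem 2. His rival submits an appraisal of him, $h_i:\{0,\dots,k\}\to\{-1,0,1\}$. Let $\tilde h_i=h_i-h_i\cdot\pi$. Buyer $i$ pays $4k\,t_{\tilde h_i}(m_i)$, with $t$ as in (4), and his rival receives $\tilde h_i(m_i)$. Net payments are at most $8k+2\le L$ in absolute value. A buyer opts out by sending a zero bid and a zero appraisal.

Fix an equilibrium. Let $x_i$ be the indicator vector of $m_i$ minus $\pi$, and let $g_i=\mathbb E[x_i\mid\omega]$. The rival $j$ appraises optimally, so $e_i:=\mathbb E\tilde h_i(m_i)=\mathbb E\|\mathbb E[x_i\mid s_j]\|_1$. Lemma 1, applied to $x_i$ and to $d\cdot x_i=d(m_i)$, together with (10), gives

$$
\mathbb E\|g_i\|_2^2\le e_i,\qquad\mathbb E(d\cdot g_i)^2\le9e_i .
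$$

The deviations used in (3), with appraisals held fixed, show that revenue is at least $\mathbb E[vD]+(4k-1)(e_1+e_2)$. The bids are independent conditional on $\omega$, so

$$
\mathbb E[D\mid\omega]=1-K^{-2}+\tfrac12\,d\cdot(g_1+g_2)+g_1^\top Dg_2 .
$$

By (10), the last term is at least $-\frac{3k}2(\|g_1\|_2^2+\|g_2\|_2^2)$. Since $4k-1\ge3k$, revenue is at least

$$
\bar v-K^{-2}+\sum_{i=1}^2\Big(\frac{3k}2e_i-\frac32\sqrt{e_i}\Big)\ \ge\ \bar v-\frac1{4k}-\frac3{4k}\ \ge\ \bar v-\frac{20}L .
$$

*The upper bound.* This quantifies the observation of Robert (1991) that limits on payments prevent full extraction near independence. Let $\alpha=1/(2+8L)$. Given $v$, let $s_1,s_2\in\{-1,1\}$ be independent with mean $\alpha(v-\bar v)$. Put $\tau=\mathbb E[v(v-\bar v)^2]\in[0,\sigma^2]$. Then

$$
\begin{aligned}
\Pr(s_j=s\mid s_i)&=\tfrac12\big(1+\alpha^2\sigma^2s_is\big),\\
\mathbb E[v\mathbf 1_{s_j=s}\mid s_i]&=\tfrac12\big(\bar v+\alpha\sigma^2(s_i+s)+\alpha^2\tau s_is\big).
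\end{aligned}
$$

Fix an equilibrium, and let $Q_i$ be buyer $i$'s expected allocation when both signals are low. The low type has nonnegative utility. By imitating him, the high type obtains at least $\alpha(1-\alpha)\sigma^2Q_i-2\alpha^2\sigma^2L$. Each buyer is high with probability $\frac12$.

The expected value left unsold is at least $(1-Q_1-Q_2)(\bar v-2\alpha\sigma^2)/4$. Since $\bar v\ge\sigma^2$ and $\alpha\le\frac14$, this is at least $(1-Q_1-Q_2)\alpha(1-\alpha)\sigma^2/2$. Adding the buyers' utilities, revenue falls short of $\bar v$ by at least

$$
\frac{\sigma^2}2\big(\alpha-(1+4L)\alpha^2\big)=\frac{\sigma^2}{8+32L}\ \ge\ \frac{\sigma^2}{40L}. \qquad∎
$$

**Proof of Lemma 3.** Let $\Phi=\{\phi:\mathbb E_0\phi=0,\ \mathbb E_0\phi^2\le1\}$. For $\phi\in\Phi$, put $S=\sum_{i=1}^n\phi(m_i)$ and $\rho=A\phi$. The sensitivity of a full rule is the maximum over $\Phi$ of $-\mathbb E_0[d\phi]=-\mathbb E_0[DS]$. Summation by parts, using $q_i(0,\cdot)=0$, gives

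$$
\mathbb E_0[S\,A_iq_i]=\mathbb E_0[q_iS]-\mathbb E_0[q_i\,\rho(m_i-1)],
$$

where terms with $m_i=0$ vanish. Since the rule is full and $\mathbb E_0S=0$,

$$
-\mathbb E_0[DS]=\mathbb E_0\sum_iq_i\,\rho(m_i-1)+n\phi(0)K^{-n}.
$$

The last term is at most $n/\sqrt K$. The expression is bilinear in $(q,\phi)$, and the full rules and $\Phi$ are compact convex sets. By the minimax theorem, we may choose $q$ after $\phi$. Give the good to a nonzero message with the smallest $\rho(m_i-1)$, splitting ties evenly. After a cyclic shift of the messages, it remains to show that

$$
\Lambda:=\mathbb E_0\min_{i:\,m_i<k}\rho(m_i)\ \le\ \beta_{n,k}+6n/\sqrt K,
$$

where an empty minimum is zero.

Let $\rho_1,\rho_2,\dots$ be independent copies of $\rho(m)$ with $m$ uniform on $\{0,\dots,k-1\}$, and let $\mu_j=\mathbb E\min(\rho_1,\dots,\rho_j)$. Then

$$
\mu_1=-\frac Kk\,\phi(0)\le2\sqrt K,\qquad\mu_2=\mu_1-\tfrac12\mathbb E|\rho_1-\rho_2| .
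$$

The event that some $m_i$ equals $k$ has probability at most $n/K$.

If $\mu_2<0$, then $\mu_j<0$ for all $j\ge2$. Conditioning on the number of messages below $k$ gives $\Lambda\le2n/\sqrt K$.

If $\mu_2\ge0$, then $\mathbb E|\rho_1|\le\mu_1+\mathbb E|\rho_1-\rho_2|\le3\mu_1\le6\sqrt K$. The minimum in $\Lambda$ differs from $\min_i\rho(m_i)$ only when some $m_i=k$. Because $\rho(k)=0$, the difference is then the positive part of the minimum in $\Lambda$. So $\Lambda\le\beta_{n,k}+(n/K)\cdot6\sqrt K$. ∎

**Proof of Theorem 3(ii).** We show that

- (a) $\kappa_n\to\kappa_\infty$;
- (b) $\limsup_n\beta_n\le1$;
- (c) $\liminf_I\sqrt I\,(\bar v-\Pi_I)\ge\kappa_\infty$.

These suffice, since by part (i), $\limsup_I\sqrt I\,(\bar v-\Pi_I)\le\beta_n\kappa_n$ for every $n$.

(a) Clearly $\kappa_n\ge\kappa_\infty$. Let $(v,Z_n)$ be feasible for $\kappa_n$ and within $1/n$ of optimal. By the method of moments, $Z_n$ converges in distribution to $N$. Since $\mathbb EZ_n^2=1$, the pairs are tight and $vZ_n$ is uniformly integrable. Passing to subsequences gives $\limsup\kappa_n\le\kappa_\infty$.

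(b) Fix weights $c_0,\dots,c_{n-1}\ge0$ with average one and $c_0=0$. Generate $m_i=\lfloor KU_i\rfloor$ from independent uniform variables $U_i$. Bound $\min_iA\phi(m_i)$ by the average that gives weight $c_r/n$ to the $U_i$ with exactly $r$ others below it. This yields

$$
\mathbb E_0\min_iA\phi(m_i)\le\int_0^1Q(u)\,A\phi(\lfloor Ku\rfloor)\,du,\qquad Q(u)=\sum_{r=0}^{n-1}c_r\binom{n-1}ru^r(1-u)^{n-1-r}.
$$

Put $\zeta_m=(k-m)\int_{m/K}^{(m+1)/K}Q$ and $\zeta_{-1}=0$. The integral equals $\sum_{m=0}^k\phi(m)(\zeta_{m-1}-\zeta_m)$. By the Cauchy–Schwarz inequality,

$$
\beta_{n,k}^2\le K\sum_{m=0}^k(\zeta_m-\zeta_{m-1})^2 .
$$

For $m\ge1$, $K(\zeta_m-\zeta_{m-1})$ is within $O(1/K)$ of the derivative of $(1-u)Q(u)$ at $m/K$. Also $K\zeta_0=O(1)$, because $Q(0)=0$. Hence $\beta_n\le\|((1-u)Q)'\|_{L^2[0,1]}$.

Now take $c_r$ proportional to $Q_\epsilon(r/(n-1))$, where $Q_\epsilon(u)=\log\frac{1+\epsilon}{1+\epsilon-u}$. Bernstein polynomials of a smooth function converge to it in $C^1$, so

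$$
\limsup_n\beta_n\ \le\ \frac{\|((1-u)Q_\epsilon)'\|_{L^2}}{\int_0^1Q_\epsilon}.
$$

As $\epsilon\to0$, the right side tends to $\|1+\log(1-u)\|_{L^2}=1$ by dominated convergence.

(c) We use a smoothed, discrete version of the worst-case structure of Brooks and Du (2021). Fix $\epsilon,r\in(0,1)$, and a pair $(v,Z_0)$ with $Z_0$ standard normal. Let $Z=\sqrt{1-\epsilon}\,Z_0+\sqrt\epsilon\,N$, with $N$ independent of $(v,Z_0)$. The functions $g_v(z)=\Pr(v\mid Z=z)$ are Gaussian smoothings of bounded functions, so they have bounded derivatives of every order. Put $W(z)=\sum_vv\,g_v(z)$. Gaussian integration by parts gives $\mathbb EW'(N)=\mathbb E[vZ]=\sqrt{1-\epsilon}\,\mathbb E[vZ_0]$.

Let the $I$ signals be i.i.d. on $\{0,\dots,I\}$ with $\Pr(s_i\ge m)=r^m$. Then $a(m)=r/(1-r)$ for $m<I$, and the standard deviation of $s_i$ tends to $\sqrt r/(1-r)$. The standardized sum $Z_I$ of the signals converges in distribution to $N$. Define

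$$
\Pr(v\mid s)=(1-\epsilon)g_v(Z_I)+p(v)-(1-\epsilon)\mathbb Eg_v(Z_I).
$$

Since $\mathbb Eg_v(Z_I)\to p(v)$, for large $I$ this is an information structure with marginal $p$ and with $w\ge\epsilon\bar v/2$. Outside an event of probability at most $Ir^I$, no signal equals $I$. Then, uniformly in the signals and in $i$,

$$
a(s_i)\Delta_iw=(1-\epsilon)\sqrt{r/I}\;W'(Z_I)+o(I^{-1/2}).
$$

By (8), $\liminf_I\sqrt I\,(\bar v-\Pi_I)\ge(1-\epsilon)^{3/2}\sqrt r\;\mathbb E[vZ_0]$. Let $\epsilon\to0$ and $r\to1$, and take the supremum over $(v,Z_0)$. ∎

## References

Bergemann, D., B. Brooks, and S. Morris (2016): "Informationally Robust Optimal Auction Design," Cowles Foundation Discussion Paper 2065.

Brooks, B. (2013): "Surveying and Selling: Belief and Surplus Extraction in Auctions," Working paper.

Brooks, B. and S. Du (2021): "Optimal Auction Design with Common Values: An Informationally Robust Approach," *Econometrica*, 89, 1313–1360.

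Brooks, B. and S. Du (2024): "On the Structure of Informationally Robust Optimal Mechanisms," *Econometrica*, 92, 1391–1438.

Caillaud, B. and J. Robert (2005): "Implementation of the Revenue-Maximizing Auction by an Ignorant Seller," *Review of Economic Design*, 9, 127–143.

Chen, Y.-C. and S. Xiong (2013): "Genericity and Robustness of Full Surplus Extraction," *Econometrica*, 81, 825–847.

Crémer, J. and R. P. McLean (1988): "Full Extraction of the Surplus in Bayesian and Dominant Strategy Auctions," *Econometrica*, 56, 1247–1257.

Du, S. (2018): "Robust Mechanisms Under Common Valuation," *Econometrica*, 86, 1569–1588. Earlier version: arXiv:1603.06165.

Fu, H., N. Haghpanah, J. Hartline, and R. Kleinberg (2021): "Full Surplus Extraction from Samples," *Journal of Economic Theory*, 193, 105230.

Jackson, M. O. and H. F. Sonnenschein (2007): "Overcoming Incentive Constraints by Linking Decisions," *Econometrica*, 75, 241–257.

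McAfee, R. P., J. McMillan, and P. J. Reny (1989): "Extracting the Surplus in the Common-Value Auction," *Econometrica*, 57, 1451–1459.

Miller, N., P. Resnick, and R. Zeckhauser (2005): "Eliciting Informative Feedback: The Peer-Prediction Method," *Management Science*, 51, 1359–1373.

Myerson, R. B. (1981): "Optimal Auction Design," *Mathematics of Operations Research*, 6, 58–73.

Prelec, D. (2004): "A Bayesian Truth Serum for Subjective Data," *Science*, 306, 462–466.

Robert, J. (1991): "Continuity in Auction Design," *Journal of Economic Theory*, 55, 169–179.

Stein, N. D., A. Ozdaglar, and P. A. Parrilo (2014): "Exchangeable Equilibria, Part I: Symmetric Bimatrix Games," arXiv:1307.3586.

Wilson, R. (1977): "A Bidding Model of Perfect Competition," *Review of Economic Studies*, 44, 511–518.
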